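# Theoretical Guarantees for Stacking without Moment Assumptions on the Family, with Applications to Quantile Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for stacking say that choosing an ensembling strategy by cross validation costs little compared with the best strategy in a family. The inequality of Hasson et al. (2023) requires exponential moments for the loss of every member of the family. Results for heavy-tailed losses weaken this requirement, and we remove it. For powers of norms, quantile losses, and any other loss with an approximate triangle inequality, it suffices to shrink the cross-validated winner toward one reference predictor. The resulting inequality has leading constant one, and the only tail that enters its remainder is that of the reference predictor's loss. For finite families and absolute loss, the remainder is minimax optimal for every such tail, which the method need not know. Without the shrinkage, no guarantee of this kind is possible. We then consider forecasts of $q$ quantiles and determine the optimal remainder, whose leading term is smaller by a factor of $q$.

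## 1. Introduction

A stacked generalization (Wolpert, 1992) is a model trained on the predictions of other models. Practitioners usually try a family of them and keep the one with the smallest validation loss. The members of the family are black boxes, and some may make enormous errors on inputs too rare to appear in the validation set.

Hasson et al. (2023), extending van der Laan et al. (2007), proved an oracle inequality for finite-dimensional families of learned stacked generalizations. With $n$ validation points, it bounds the risk by $1+2\delta$ times that of the oracle, plus $O(\log n/\sqrt n)$. It excludes rare large errors by assuming that all the losses have common Bernstein numbers, which is an exponential moment condition. It also assumes that the losses are Lipschitz in the index, in the supremum norm.

We show that no moment condition on the family is needed. We keep the same cross-validated index and add one step. Its prediction is pulled toward an *anchor*, such as a base learner, by an amount that grows with their disagreement at the test input. Our results are as follows.

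1. The anchored predictor satisfies an oracle inequality with leading constant one, even if members of the family have infinite risk (Theorem 4.1). If the anchor's loss has second moment $\sigma^2$, the remainder is $O(\sigma\sqrt{\log N/n})$ for $N$ arbitrary stacked generalizations, and $O(n^{-1/2})$ for a finite-dimensional Lipschitz family. The proof also strengthens the theorem of Hasson et al. for the unmodified predictor.
2. The remainder is optimal for every law of the anchor's loss (Theorem 4.2). Neither the extra step nor the condition on the loss function can simply be dropped (Proposition 4.3).
3. For $q$ quantiles we find the minimax remainder for every law of the anchor's error (Theorem 6.1). For bounded errors it is $\log N/n+q^{-1}\sqrt{\log N/n}$, with no density or margin assumption.

Sections 2 and 3 review earlier work and fix notation. Section 4 states the main theorem, and Section 5 derives it from an inequality for saturated losses. Section 6 treats quantile forecasts. Appendix A contains the remaining proofs.

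## 2. Related Work

**Theory of Stacking and Cross Validation.** Hasson et al. (2023) build on the finite-family inequality of van der Vaart et al. (2006). Lecué and Mitchell (2012) and Feng and Simon (2019) obtain fast rates for continuous families, using light tails together with a margin condition or squared loss. Those rates use structure that we do not assume. Recent results on continuous hyperparameters concern bounded losses (Le et al., 2026; Nguyen and Nguyen, 2026; Shen et al., 2026).

**Heavy-Tailed Losses.** Exponential moments have been relaxed to low-order moments in batch learning (Brownlees et al., 2015; Fang et al., 2023; Eshima et al., 2026) and in prediction with expert advice (Moulin et al., 2025; Shibukawa and Ito, 2026). In these results the moment bound holds for every candidate. Closest to our aim are the distribution-free results for squared loss, which truncate or shrink predictions and assume a bounded target or a bounded conditional second moment (Forster and Warmuth, 2002; Mourtada et al., 2021). We do not know of an earlier optimal bound for general metric or quantile losses that constrains only the marginal law of one predictor's loss.

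**Ensembling Quantile Forecasts.** Susmann and Chambaz (2025) study stacking under quantile loss. The continuous ranked probability score, which averages over all quantile levels, allows fast rates for bounded targets (V'yugin and Trunov, 2019). Theorem 6.1 describes the passage from one level to a continuum, and allows unbounded targets and forecasts.

**Tools.** Several of our ingredients are known.

- Exponential inequalities control a saturated version of the risk without moment assumptions (Zhang, 2006). Grünwald and Mehta (2020) return to the true risk through a condition on the family. We return to it by changing the predictor (Lemma 5.2).
- Logarithmic damping of losses follows Catoni (2012), and our scale equation is of the kind used by Wang et al. (2021).
- Removing a factor $\log n$ by chaining with brackets is classical (Ossiander, 1987). We use a one-sided version, based on the lower-tail bound of Maurer (2003).
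- Section 6 uses progressive mixtures (see Audibert, 2009) and the threshold representation of quantile loss (Ehm et al., 2016).

## 3. Preliminaries and Notation

Observations $X=(x,y)$ are IID with law $P$. The training set is $D_0$. The validation set $D_1=(X_1,\dots,X_n)$ has empirical law $\mathbb P_1$. We write $Pf=\int f\,dP$.

Let $L\ge0$ be a finite-valued loss. For each $\alpha\in\mathcal J$, let $\theta_\alpha$ be a predictor trained on $D_0$, and put
$$f_\alpha(x,y)=L(\theta_\alpha(x),y),\qquad R(\theta_\alpha)=Pf_\alpha\in[0,\infty].$$
Infima, suprema and minimizers over subsets of $\mathcal J$ are assumed measurable.

**Definition 3.1.** The loss is *$\kappa$-triangular*, where $\kappa\ge1$, if there is a function $\Delta\ge0$ such that for all predictions $a,b$ and targets $y$,
$$L(a,y)\le\Delta(a,b)+\kappa L(b,y),\qquad \Delta(a,b)\le\kappa\big(L(a,y)+L(b,y)\big).$$

Every metric is 1-triangular. For any norm and $p\ge1$, the loss $\|a-y\|^p$ qualifies with $\Delta=2^{p-1}\|a-b\|^p$ and $\kappa=4^{p-1}$. An average of quantile losses with levels in $[c,1-c]$, over any number of targets, qualifies with $\kappa=1/c$ and $\Delta$ the average of the $|a_i-b_i|$.

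**Definition 3.2.** Let $\rho$ be a pseudometric on $\mathcal J$ with values in $[0,\infty]$. The family is *$\rho$-regular* if, for every $D_0$, $\alpha$ and $r>0$,
$$\Big\|f_\alpha-\inf_{\alpha':\,\rho(\alpha,\alpha')\le r}f_{\alpha'}\Big\|_{L^2(P)}\le r.$$

A family that is $\ell$-Lipschitz in the supremum norm is regular for $\rho=\ell|\alpha-\alpha'|$. Every family is regular if distinct indices are placed at infinite distance. The definition therefore imposes nothing on finite families, and the base learners can always be added to a family.

Let $N(r)$ be the internal covering number of $(\mathcal J,\rho)$ by closed balls of radius $r$, and set
$$\mathcal E(\varepsilon)=\int_0^\varepsilon\min\Big\{1,\sqrt{\frac{\log 2N(r)}{n}}\Big\}\,dr\ \le\ \varepsilon .$$

Our remainder is a form of the $K$-functional of interpolation theory for the pair $(L^1,L^2)$. Let $\Lambda\ge0$ have law $\mu$ and finite mean. For $I>0$, define
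$$K_\mu(I)=\inf_{s\ge0}\Big\{\mathbb E(\Lambda-s)_++\sqrt{I\,\mathbb E(\Lambda\wedge s)^2}\Big\},$$
$$t_I(\mu)=\inf\big\{t>0:\ \mathbb E\big(\tfrac{\Lambda}{t}\wedge1\big)^2\le I\big\}.$$
Write $\omega_t(u)=\min\{u^2/t,u\}$ for $t>0$, and $\omega_0(u)=u$.

**Lemma 3.3.** The functional $K_\mu$ has the following properties.

1. With $t=t_I(\mu)$,
$$K_\mu(I)=\mathbb E\,\omega_t(\Lambda)=\mathbb E(\Lambda-t)_++tI=\max\{\mathbb E\Lambda z(\Lambda):\ 0\le z\le1,\ \mathbb Ez(\Lambda)^2\le I\}.$$
2. It is nondecreasing, tends to $0$ as $I\to0$, and satisfies $K_\mu(aI)\le\sqrt a\,K_\mu(I)$ for $a\ge1$.
3. For $1<p\le2$, we have $K_\mu(I)\le(\mathbb E\Lambda^p)^{1/p}I^{1-1/p}$.
4. If $\hat\mu$ is a random law with mean $\mu$, then $\mathbb EK_{\hat\mu}(I)\le K_\mu(I)$.

## 4. Main Theorem

Split $D_0$ into disjoint parts $D_{00}$ and $D_{01}$. The base learners are trained on $D_{00}$. Each stacked generalization $A_\alpha$ is trained on their predictions on $D_{01}$, and $\theta_\alpha$ is the resulting composite predictor. Let $\hat\alpha$ minimize $\mathbb P_1f_\alpha$. Our benchmark lets the oracle see the training set:
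$$R^*=\mathbb E\inf_\alpha R(\theta_\alpha)\le\inf_\alpha\mathbb ER(\theta_\alpha).$$

An *anchor* is any predictor $\eta$ that depends only on $D_{00}$. Examples are one base learner, the median of the base learners, and the constant $0$. Let $\mu$ be the law of $\Lambda=L(\eta(x),y)$, jointly over $D_{00}$ and a test point. We assume only that $\mathbb E\Lambda<\infty$.

Fix $h\ge1$ with $|D_{01}|\ge n/h$, and put $I=h/n$. Let $\hat\mu$ be the empirical law of the anchor's losses on $D_{01}$. Define
$$\hat t=t_I(\hat\mu),\qquad w(x)=\frac{\hat t}{\hat t+4\Delta(\theta_{\hat\alpha}(x),\eta(x))},$$
with $w=0$ if $\hat t=0$.

The *anchored predictor* $\hat\theta$ returns $\theta_{\hat\alpha}(x)$ with probability $w(x)$, and $\eta(x)$ otherwise. If $L$ is convex in the prediction, the deterministic combination $w\theta_{\hat\alpha}+(1-w)\eta$ does at least as well.

**Theorem 4.1.** Let the loss be $\kappa$-triangular and the family $\rho$-regular. For every $\varepsilon>0$ with $N(\varepsilon)<\infty$,
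$$\mathbb ER(\hat\theta)\le R^*+\Big(6\kappa^2+\frac{\log N(\varepsilon)}h\Big)K_\mu\Big(\frac hn\Big)+34\,\mathcal E(\varepsilon).\tag{1}$$
This bound has the following special cases and variants.

1. *Finite families.* For any $N\ge2$ stacked generalizations, the choice $h=\log2N$ gives
$$\mathbb ER(\hat\theta)\le R^*+(6\kappa^2+1)\,K_\mu\Big(\frac{\log 2N}{n}\Big).$$

2. *Finite-dimensional families.* Let $\mathcal J$ lie in a ball of radius $B$ in $\mathbb R^k$, let $\rho=\ell|\alpha-\alpha'|$, and let $\mathbb E\Lambda^2\le\sigma^2$. Put $H=k\log(3+4\ell B/\sigma)$. The choice $h=H$ gives
$$\mathbb ER(\hat\theta)\le R^*+(6\kappa^2+50)\,\sigma\sqrt{H/n}.$$

3. *Exceptional inputs.* It suffices that the functions $f_\alpha\mathbf 1_{G_\alpha}$ be regular, for sets $G_\alpha$ determined by $D_0$ with $P(G_\alpha^c)\le h/n$. This adds $K_\mu(h/n)$ to (1).

4. *High probability.* Let $\hat\alpha$ instead minimize $\mathbb P_1\log(1+f_\alpha/\hat t)$, with any choice if $\hat t=0$. Suppose that $h\ge\log N(\varepsilon)$ and $|D_{01}|\ge n$. Condition on $D_{00}$, and let $\mu$ be the conditional law of $\Lambda$. With probability at least $1-5e^{-h}$,
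$$R(\hat\theta)\le\inf_\alpha R(\theta_\alpha)+(8\kappa^2+24)K_\mu(h/n)+27\,\mathcal E(\varepsilon)+6\varepsilon\sqrt{h/n}.$$

5. *No anchor.* Let $L\ge0$ be any loss, triangular or not. If $Pf_\alpha^p\le\sigma^p$ for all $\alpha$ and $D_0$, where $1<p\le2$, then
$$\mathbb ER(\theta_{\hat\alpha})\le R^*+2\sigma\Big(\frac{\log N(\varepsilon)}n\Big)^{1-1/p}+34\,\mathcal E(\varepsilon).$$

The bounds in expectation hold for an arbitrary data-dependent $\hat\alpha$ if $R^*$ is replaced by $\mathbb E\,\mathbb P_1f_{\hat\alpha}$.

The last quantity is at most $\mathbb ER(\theta_{\tilde\alpha})$ for any fixed $\tilde\alpha$ that $\hat\alpha$ almost surely matches or beats on validation. Inexact searches are therefore covered.

For comparison, Theorem 4.1 of Hasson et al. (2023) assumes a Lipschitz condition in the supremum norm and Bernstein numbers $(M,v)$. The latter means that $M^2P(e^{|f_\alpha|/M}-1-|f_\alpha|/M)\le v/2$ for all $\alpha$. For $\delta>0$ and $1\le p\le2$, their bound is $1+2\delta$ times the oracle risk, plus
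$$16\log(1+N(\varepsilon))\bigg[\frac Mn+\Big(\frac{v}{n(\delta R_{\min})^{2-p}}\Big)^{1/p}\bigg]+O((1+\delta)\varepsilon),\tag{2}$$
where $R_{\min}=\inf_\alpha R(\theta_\alpha)$. There are three differences.

1. **Tails.** Bound (1) assumes no moment of any $f_\alpha$. By item 3, the regularity condition also needs very little integrability. Suppose the pointwise Lipschitz constant satisfies only $P\,\ell(X)^\gamma\le C$ for some $\gamma>0$. Discarding the event $\ell(X)^\gamma>Cn$ gives item 2 with $H=O(k\log n)$ and a constant larger by one.

2. **Continuity.** If the search is restricted to a grid, item 1 needs no continuity of the trained predictors. When the scalar function $\alpha\mapsto\mathbb ER(\theta_\alpha)$ is Lipschitz, a grid of mesh $1/n$ comes within $O(\sigma\sqrt{k\log n/n})$ of its infimum.

3. **The original setting.** Bernstein numbers imply $Pf_\alpha^2\le v$. For nonnegative losses, item 5 with $\varepsilon=\sigma=\sqrt v$ gives the unmodified predictor leading constant one and remainder $O(\sqrt{vH/n})$, free of $M$ and $\log n$. Item 5 also implies (2) for every $p$, $\delta$ and $\varepsilon$, up to universal constants in the remainder. To see this, apply $u\le a+u^{2/p}a^{1-2/p}$ with $a=\delta R_{\min}$ and $u=2\sqrt{v\log N(\varepsilon)/n}$. Remark 5.4 covers losses that take negative values.

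The first two items are optimal. In the next two statements, $n$ counts all the observations available to the procedure. The bounds therefore match among procedures that learn only from the validation set, and among all procedures when $|D_0|=O(|D_1|)$.

**Theorem 4.2.** Consider absolute loss on $\mathbb R$ and the anchor $\eta=0$. Let $\mu$ be any law on $[0,\infty)$ with finite mean, and let $N\ge2$ and $n\ge1$. There are $N$ stacked generalizations with the following property. For every procedure, whatever predictor $\hat\theta$ it returns, some $P$ with $|y|\sim\mu$ satisfies
$$\mathbb ER(\hat\theta)-R^*\ge\tfrac1{10}K_\mu(\log N/n).$$
If $\ell B\ge4\sigma$, there is also a family indexed by the ball of radius $B$ in $\mathbb R^k$, $\ell$-Lipschitz in the supremum norm and with $|y|=\sigma$, for which the lower bound is $\frac{\sigma}{23}\min\{1,\sqrt{H/n}\}$.

**Proposition 4.3.** Let $n\ge1$ and $b\ge1$.

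1. For absolute loss, there are two predictors and an anchor with $\Lambda\equiv1$ such that every rule selecting one of the two has worst-case excess risk at least $b/2$. Every convex combination of the three, with weights that may depend on the sample but not on $x$, has worst-case excess risk at least $3/8$.
2. For a certain nonnegative linear loss, there are two predictors and an anchor with $\Lambda\equiv1$ such that every procedure has worst-case excess risk at least $3/4$.

## 5. Reduction to an Oracle Inequality for Saturated Losses

Validation data cannot certify the risk of a predictor with unknown tails, but they can certify a saturated risk. For $t>0$ and $u\ge0$, let
$$\phi_t(u)=\frac{tu}{t+u},\qquad \psi_t(u)=t\log(1+u/t),$$
so that $\phi_t(u)\le\psi_t(u)\le u$. Put $\phi_0=\psi_0=0$.

**Theorem 5.1.** Condition on $D_0$. Let the family be $\rho$-regular, fix $t\ge0$, and let
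$$Z=\sup_\alpha\big\{P\phi_t(f_\alpha)-\mathbb P_1\psi_t(f_\alpha)\big\}.$$
Then $\mathbb EZ\le t\log N(\varepsilon)/n+34\,\mathcal E(\varepsilon)$. For every $u>0$, with probability at least $1-2e^{-u}$,
$$Z\le\frac{t(\log N(\varepsilon)+u)}n+27\,\mathcal E(\varepsilon)+6\varepsilon\sqrt{u/n}.$$

The proof is in Appendix A.2. The key step is the next lemma. It bounds the true loss after anchoring by the saturated loss before anchoring, plus a term that involves only the anchor.

**Lemma 5.2.** Let $L$ be $\kappa$-triangular. Put $f=L(a,y)$, $\Lambda=L(b,y)$ and $w=t/(t+4\Delta(a,b))$, with $w=0$ if $t=0$. Then
$$wf+(1-w)\Lambda\le\phi_t(f)+4\kappa^2\omega_t(\Lambda).$$

*Proof.* The case $t=0$ is immediate. Otherwise, divide $f$, $\Lambda$ and $\Delta$ by $t$, so that $t=1$. We must bound
$$g=wf+(1-w)\Lambda-\frac f{1+f}=(1-w)(\Lambda-f)+\frac{f^2}{1+f}.$$

Suppose that $f\le\Lambda$. Since $1-w\le\min\{1,4\kappa(f+\Lambda)\}$,
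$$g\le\min\{\Lambda,\ 4\kappa(\Lambda^2-f^2)+f^2\}\le4\kappa\,\omega_1(\Lambda).$$

Suppose that $\Lambda<f\le2\kappa\Lambda$. Then $g\le\omega_1(f)\le4\kappa^2\omega_1(\Lambda)$.

Finally, suppose that $f>2\kappa\Lambda$. Then $\Delta\ge f-\kappa\Lambda\ge f/2$, so $w\le1/(1+2f)$. As $f>\Lambda$,
$$g\le\frac{f+2f\Lambda}{1+2f}-\frac f{1+f}=\frac{2f\Lambda-f^2/(1+f)}{1+2f}.$$
This is at most $\Lambda$. It is also at most $\Lambda^2$, because $2f\Lambda\le f^2/(1+f)+(1+f)\Lambda^2$. ∎

The empirical scale balances the two error terms.

**Lemma 5.3.** Let $\Lambda$ be the anchor's loss at a fresh test point. Then
$$\mathbb E[\hat t I]\le K_\mu(I),\qquad \mathbb E\,\omega_{\hat t}(\Lambda)\le\sqrt2\,K_\mu(I).$$
In the setting of item 4 of Theorem 4.1, with probability at least $1-2e^{-h}$, we have both $\hat tI\le8K_\mu(I)$ and $P\omega_{\hat t}(\Lambda)\le2K_\mu(I)$.

The proof is in Appendix A.3.

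*Proof of Theorem 4.1.* The scale $\hat t$ is determined by $D_0$, so Theorem 5.1 applies with $t=\hat t$. By Lemma 5.2,
$$R(\hat\theta)\le\mathbb P_1\psi_{\hat t}(f_{\hat\alpha})+Z+4\kappa^2P\omega_{\hat t}(\Lambda).\tag{3}$$
The first term is at most $\mathbb P_1f_{\hat\alpha}$. For a minimizer, its expectation given $D_0$ is at most $\inf_\alpha R(\theta_\alpha)$. Taking expectations and using Lemma 5.3 gives (1), since $4\sqrt2\le6$.

*Item 1.* Place distinct indices at infinite distance and let $\varepsilon\to0$.

*Item 2.* The volume bound $N(r)\le(1+2\ell B/r)^k$ gives $\log2N(r)\le H+k\log(\sigma/r)$ for $r\le\sigma$. By Jensen's inequality,
$$\mathcal E(\sigma)\le\sigma\sqrt{(H+k)/n}\le\sigma\sqrt{2H/n}.$$
Apply (1) with $\varepsilon=\sigma$, and use $K_\mu(I)\le\sigma\sqrt I$.

*Item 3.* Since $\phi_t\le t$, we have $P\phi_t(f_\alpha)\le P\phi_t(f_\alpha\mathbf 1_{G_\alpha})+tI$. Apply Theorem 5.1 to the functions $f_\alpha\mathbf 1_{G_\alpha}\le f_\alpha$, and use $\mathbb E[\hat tI]\le K_\mu(I)$.

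*Item 4.* For fixed $\alpha$ and $t>0$, given $D_0$,
$$\mathbb E\exp\big(n\mathbb P_1\psi_t(f_\alpha)/t\big)=(1+R(\theta_\alpha)/t)^n\le e^{nR(\theta_\alpha)/t}.$$
Apply Markov's inequality and let $R(\theta_\alpha)$ decrease to its infimum. With probability at least $1-e^{-h}$, the first term of (3) is at most $\inf_\alpha R(\theta_\alpha)+\hat tI$. This is trivial if $\hat t=0$. Theorem 5.1 with $u=h$ gives $Z\le2\hat tI+27\mathcal E(\varepsilon)+6\varepsilon\sqrt I$. The second part of Lemma 5.3 completes the bound.

*Item 5.* We have $u-\phi_t(u)=u^2/(t+u)\le u^pt^{1-p}$. Hence $R(\theta_{\hat\alpha})\le\mathbb P_1f_{\hat\alpha}+Z+\sigma^pt^{1-p}$. Take $t=\sigma(n/\log N(\varepsilon))^{1/p}$, or let $t\to\infty$ if $N(\varepsilon)=1$. ∎

**Remark 5.4.** Under the hypotheses of Hasson et al. (2023), losses of either sign satisfy
$$\mathbb ER(\theta_{\hat\alpha})\le R^*+\sqrt{\frac{2v\log N(\varepsilon)}n}+\frac{M\log N(\varepsilon)}n+36\,\mathcal E(\varepsilon).$$
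This again implies (2) up to constants. The proof is at the end of Appendix A.2.

## 6. Case Study: Probabilistic Forecasting

Theorem 4.1 applies to the (unnormalized) mean quantile loss over any number of items, timestamps and levels. When several levels are forecast, combining members of the family gives a still smaller remainder.

### 6.1 Setup for Quantile Forecasts

We treat one scalar target. For several targets, the method can be applied to each and the bounds added. Fix $c\in(0,1/2]$ and levels $c\le\tau_1<\dots<\tau_q\le1-c$ with $\tau_{i+1}-\tau_i\ge c/q$. Let
$$L(a,y)=\frac1q\sum_{i=1}^q\max\{\tau_i(y-a_i),(1-\tau_i)(a_i-y)\}.$$
The anchor is now a point forecast, and $\mu$ is the law of $\Lambda=|y-\eta(x)|$. Define
$$T_\mu(I)=\inf_{s\ge0}\{sI+\mathbb E(\Lambda-s)_+\}\le K_\mu(I).$$
The infimum is attained at $s_I(\mu)=\inf\{s\ge0:\mu((s,\infty))\le I\}$. Its value is the contribution to $\mathbb E\Lambda$ of the top fraction $\min\{I,1\}$ of the distribution.

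### 6.2 The Optimal Remainder for $q$ Quantiles

**Theorem 6.1.** Take any $N\ge2$ stacked generalizations, put $I=\log(2N)/n$, and suppose that $|D_{01}|\ge1/I$. Algorithm 1 below satisfies
$$\mathbb ER(\hat\theta)\le R^*+\frac{51}c\Big(T_\mu(I)+\frac{K_\mu(I)}q\Big).$$
Conversely, for every $\mu$, $N$ and $n$, there is a family of size $N$ on which every procedure using $n$ observations has worst-case excess risk at least
$$\frac c{30}\Big(T_\mu\big(\tfrac{\log N}n\big)+\frac1qK_\mu\big(\tfrac{\log N}n\big)\Big).$$

If $\Lambda\le1$, the remainder is $O(I+\sqrt I/q)$. Thus $q\ge I^{-1/2}$ levels give the rate $\log N/n$ with leading constant one, although the loss is piecewise linear. Finite-dimensional families can be handled by a grid, as in Section 4.

The algorithm uses the following combination rule, constructed in Appendix A.5.

**Lemma 6.2.** Let $t>0$ and $\beta=c/(48t)$. For every finitely supported random forecast $Q\in\mathbb R^q$, there is $a\in\mathbb R^q$ such that for all $y$,
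$$L(a,y)\le-\frac1\beta\log\mathbb Ee^{-\beta L(Q,y)}+(|y|-t)_++\frac{4(|y|\wedge t)^2}{q^2t}.$$

**Algorithm 1 (Combining quantile forecasts).**

1. From $D_{01}$, compute $t=\max\{s_I(\hat\mu),\,t_I(\hat\mu)/q\}$. If $t=0$, return $\eta(x)$ at every level. Otherwise set $\beta=c/(48t)$.
2. For $i=0,\dots,n$, form weights $\pi_i(\alpha)\propto\exp\big(-\beta\sum_{l\le i}f_\alpha(X_l)\big)$.
3. At a test input $x$, apply Lemma 6.2 to $Q=\theta_\alpha(x)-\eta(x)$ with $\alpha\sim\pi_i$, and add $\eta(x)$ back.
4. Return the average of these $n+1$ forecasts.

## 7. Conclusion

For triangular losses, oracle inequalities for stacking need no moment assumptions on the members of the family. One predictor with integrable loss suffices, provided the selected model is shrunk toward it where the two disagree. For finite families under absolute and quantile losses, the law of that predictor's error determines the minimax remainder. Like the theorem they improve, our results concern IID observations. We have not optimized the dependence on $\kappa$ or $c$.

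## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 3.3

For every admissible $z$ and every $s\ge0$, Cauchy–Schwarz gives
$$\mathbb E\Lambda z\le\mathbb E(\Lambda-s)_++\sqrt{I\,\mathbb E(\Lambda\wedge s)^2}.$$
If $t=t_I(\mu)>0$, take $z=(\Lambda/t)\wedge1$. By continuity, $\mathbb Ez^2=I$. Also $\Lambda z=\omega_t(\Lambda)=(\Lambda-t)_++tz^2$, so equality holds at $s=t$. If $t=0$, then $z=\mathbf 1_{\{\Lambda>0\}}$ is admissible by monotone convergence, and equality holds at $s=0$. This proves part 1.

Part 2 follows from the defining infimum. For the limit, choose $s$ large and then $I$ small. Part 3 is Hölder's inequality, since $\mathbb Ez^{p/(p-1)}\le\mathbb Ez^2\le I$. For part 4, fix $s$, apply Jensen's inequality to the square root, and then minimize over $s$. ∎

### A.2 Proof of Theorem 5.1

If $\zeta\ge0$, the bound $e^{-a}\le1-a+a^2/2$ for $a\ge0$ and Chernoff's method give
$$\Pr\Big((P-\mathbb P_1)\zeta>\|\zeta\|_{L^2(P)}\sqrt{2u/n}\Big)\le e^{-u}.\tag{4}$$
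We chain along lower envelopes, so that every increment is nonnegative and (4) applies.

**Lemma A.1.** Let $(F_\alpha)$ be a $\rho$-regular family of real functions. Partition $\mathcal J$ into at most $N(\varepsilon)$ cells, each contained in a ball of radius $\varepsilon$. Let $C_0(\alpha)$ be the cell of $\alpha$, and write $g_C=\inf_{\alpha\in C}F_\alpha$. Then
$$Y=\sup_\alpha\,(P-\mathbb P_1)(F_\alpha-g_{C_0(\alpha)})$$
is at most $27\mathcal E(\varepsilon)+6\varepsilon\sqrt{u/n}$ with probability at least $1-e^{-u}$. Moreover, $\mathbb EY\le34\mathcal E(\varepsilon)$.

*Proof.* Put $\varepsilon_s=2^{-s}\varepsilon$ and $H_s=\log2N(\varepsilon_s)$. Let $S$ be the least $s\ge0$ such that $H_{s+1}>n$ or $2^{-s}\le n^{-1/2}$. In the first case, $\mathcal E(\varepsilon)\ge\varepsilon_{S+1}$. We always have $\mathcal E(\varepsilon)\ge\varepsilon\sqrt{(\log2)/n}$. Thus $2\varepsilon_S\le4\mathcal E(\varepsilon)$ in either case.

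For $s=1,\dots,S$, refine the previous partition using a minimal cover at radius $\varepsilon_s$. Let $C_s(\alpha)$ be the resulting cell of $\alpha$. It has diameter at most $2\varepsilon_s$, and level $s$ has at most $2^{-s-1}e^{H_0+\dots+H_s}$ cells.

The increment $\zeta_s=g_{C_s(\alpha)}-g_{C_{s-1}(\alpha)}$ depends only on $C_s(\alpha)$, and
$$0\le\zeta_s\le F_\alpha-g_{C_{s-1}(\alpha)}.$$
Regularity gives $\|\zeta_s\|_{L^2(P)}\le4\varepsilon_s$. By (4) and a union bound, with probability at least $1-e^{-u}$, every $\alpha$ satisfies
$$\sum_{s=1}^S(P-\mathbb P_1)\zeta_s\le\sum_{s=1}^S4\varepsilon_s\sqrt{\frac{2(H_0+\dots+H_s+u)}n}\le16\sqrt2\,\mathcal E(\varepsilon)+4\sqrt2\,\varepsilon\sqrt{\frac un}.$$
For the last step, split the square root and use $\sum_{s\ge i}\varepsilon_s=2\varepsilon_i$. If $S\ge1$, then $H_i\le n$ for $i\le S$. Hence $\varepsilon_i\sqrt{H_i/n}$ is at most twice the part of the integral $\mathcal E(\varepsilon)$ over $(\varepsilon_{i+1},\varepsilon_i]$.

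The residual $F_\alpha-g_{C_S(\alpha)}$ is nonnegative. Its contribution is therefore at most its mean, which is at most $2\varepsilon_S\le4\mathcal E(\varepsilon)$. This proves the tail bound. Integrating it gives $\mathbb EY\le27\mathcal E(\varepsilon)+3\varepsilon\sqrt{\pi/n}\le34\mathcal E(\varepsilon)$. ∎

To prove Theorem 5.1, we may assume $t>0$. Put $F_\alpha=\psi_t(f_\alpha)$. This family is regular, because $\psi_t$ is increasing and 1-Lipschitz.

Let $\chi(u)=t(1-e^{-u/t})$. It is increasing and 1-Lipschitz on $[0,\infty)$, and $\chi\circ\psi_t=\phi_t$. For $C=C_0(\alpha)$ we get $P\phi_t(f_\alpha)\le P\chi(g_C)+P(F_\alpha-g_C)$. Hence
$$Z\le\max_C\{P\chi(g_C)-\mathbb P_1g_C\}+Y.$$
Since $Pe^{-g_C/t}=1-P\chi(g_C)/t\le e^{-P\chi(g_C)/t}$, independence gives
$$\mathbb E\exp\Big(\frac nt\{P\chi(g_C)-\mathbb P_1g_C\}\Big)\le1.$$
The maximum therefore has mean at most $t\log N(\varepsilon)/n$. It exceeds $t(\log N(\varepsilon)+u)/n$ with probability at most $e^{-u}$. Lemma A.1 completes the proof. ∎

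*Proof of Remark 5.4.* Given $D_0$, the expected excess risk is at most $\mathbb E\sup_\alpha(P-\mathbb P_1)f_\alpha$. Use Lemma A.1 with $F_\alpha=f_\alpha$. Let $\alpha_C$ be the center of the ball containing the cell $C$, and write
$$f_\alpha=(f_\alpha-g_C)+(g_C-f_{\alpha_C})+f_{\alpha_C}.$$
The first term contributes at most $34\mathcal E(\varepsilon)$.

The second lies in $[-\varepsilon,\varepsilon]$. By Hoeffding's lemma, it contributes at most $\min\{2\varepsilon,\varepsilon\sqrt{2\log N(\varepsilon)/n}\}\le2\mathcal E(\varepsilon)$.

For the third, Bernstein numbers give $\log Pe^{\lambda(Pf-f)}\le\lambda^2v/2$ for $0<\lambda\le1/M$. Its contribution is thus at most $\lambda v/2+\log N(\varepsilon)/(n\lambda)$. Minimizing over $\lambda$ finishes the proof. ∎

### A.3 Proof of Lemma 5.3

By Lemma 3.3, $\mathbb E[\hat tI]\le\mathbb EK_{\hat\mu}(I)\le K_\mu(I)$.

Let $m=|D_{01}|$. Let $\Lambda_1,\dots,\Lambda_m$ be the anchor's losses on $D_{01}$, and let $\Lambda_{m+1}$ be its test loss. These variables are exchangeable. Write $\tilde\mu$ for their empirical law, and put
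$$I'=\frac{mI+1}{m+1}\le2I,\qquad\tilde t=t_{I'}(\tilde\mu).$$
For every $t>\hat t$, we have $\sum_{i\le m+1}((\Lambda_i/t)\wedge1)^2\le mI+1$. Thus $\tilde t\le\hat t$. Since $\omega_t$ is nonincreasing in $t$ and $\tilde t$ is symmetric in the $m+1$ losses,
$$\mathbb E\,\omega_{\hat t}(\Lambda_{m+1})\le\mathbb E\,\omega_{\tilde t}(\Lambda_{m+1})=\mathbb EK_{\tilde\mu}(I')\le\sqrt2\,K_\mu(I).$$

For the last assertion, the $\Lambda_i$ are IID given $D_{00}$, and $mI\ge h$. Let $V(t)=\sum_{i\le m}((\Lambda_i/t)\wedge1)^2$, extended to $t=0$ by its limit.

At $t_+=t_{I/8}(\mu)$, its mean is at most $mI/8$. Chernoff's bound gives $\Pr(V(t_+)>mI)\le(e/8)^{mI}\le e^{-h}$.

If $t_-=t_{4I}(\mu)$ is positive, then $V(t_-)$ has mean $4mI$, and $\Pr(V(t_-)\le mI)\le e^{-9mI/8}\le e^{-h}$.

Outside these events, $t_-\le\hat t\le t_+$. Lemma 3.3 then gives $\hat tI\le8K_\mu(I/8)\le8K_\mu(I)$ and $P\omega_{\hat t}(\Lambda)\le K_\mu(4I)\le2K_\mu(I)$. ∎

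### A.4 Proofs of the Lower Bounds

We begin with the quantile loss at a single level $\tau\in[c,1-c]$. Put $I_0=\log N/(4n)$, and let $z=z(\Lambda)$ attain $K_\mu(I_0)$ in Lemma 3.3.

The feature is $x=(\Lambda,\xi_1,\dots,\xi_N)$, where $\Lambda\sim\mu$ and the $\xi_j$ are independent uniform signs, independent of $\Lambda$. The target is $y=\pm\Lambda$. Given $x$, its sign is negative with probability $\tau-cz\xi_j$ under $P_j$, and with probability $\tau$ under $P_0$.

Under $P_j$, the value $\Lambda\xi_j$ is a conditional $\tau$-quantile. Clipping a prediction to $[-\Lambda,\Lambda]$ cannot increase its loss, so write it as $\Lambda g$ with $|g|\le1$. Its excess risk over $\Lambda\xi_j$ is $c\,\mathbb E[\Lambda z(1-g\xi_j)]$.

Let $W_j$ be the likelihood ratio of the sample under $P_j$ with respect to $P_0$. Since $\tau(1-\tau)\ge c^2$,
$$\mathbb E_0W_j^2=\Big(1+\frac{c^2\,\mathbb Ez^2}{\tau(1-\tau)}\Big)^n\le N^{1/4}.$$
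The test values of $\Lambda$ and $\xi$ are independent of each other and of the sample. Therefore
$$\frac1N\sum_j\mathbb E_j[\Lambda zg\xi_j]\le\mathbb E[\Lambda z]\;\mathbb E_0\Big|\frac1N\sum_jW_j\xi_j\Big|\le N^{-3/8}\,\mathbb E[\Lambda z]\le\tfrac45\,\mathbb E[\Lambda z].\tag{5}$$
The excess risk, averaged over $j$, is at least
$$\tfrac c5K_\mu(I_0)\ge\tfrac c{10}K_\mu(\log N/n).\tag{6}$$

*Proof of Theorem 4.2.* Take $\tau=c=1/2$, for which the quantile loss is half the absolute loss. Let the base learners output $\Lambda\xi_1,\dots,\Lambda\xi_N$, and let the stacked generalizations be the coordinate projections. The first claim follows from (6).

For the second, take $\Lambda\equiv\sigma$, so that $K_\mu(I)=\sigma\min\{1,\sqrt I\}$. Choose a maximal $2\sigma/\ell$-separated set $\alpha_1,\dots,\alpha_N$ in the ball. Comparing volumes gives $N\ge(\ell B/(2\sigma))^k$, and hence $\log N\ge H/5$. Set
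$$\theta_\alpha(x)=\sum_j(\sigma-\ell|\alpha-\alpha_j|)_+\,\xi_j.$$
At most one summand is nonzero at each $\alpha$. If $\alpha$ and $\alpha'$ activate different summands, separation shows that the two coefficients sum to at most $\ell|\alpha-\alpha'|$. The family is therefore $\ell$-Lipschitz. It contains the $N$ predictors above, so the first claim applies. ∎

*Proof of the lower bound in Theorem 6.1.* Use the anchor $0$ and the construction above with $\tau=\tau_1$. Let $\theta_j$ be the vector of true conditional quantiles under $P_j$. The excess risk at every level is nonnegative, so (6) gives the lower bound $cK_\mu(\log N/n)/(10q)$.

For the other term, choose an event $G$ of probability $\min\{I_0,1\}$ with $\mathbb E\Lambda\mathbf 1_G=T_\mu(I_0)$, breaking ties with independent randomness. Add $\mathbf 1_G$ to the features. Off $G$, let $y=\Lambda$. On $G$, let $y=\Lambda\xi_j$ under $P_j$, and give $y$ a uniform sign under $P_0$. Let $\theta_j$ predict the $P_j$-value of $y$ at every level, so that it has zero risk under $P_j$.

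Again $\mathbb E_0W_j^2\le(1+I_0)^n\le N^{1/4}$, so (5) holds with $z=\mathbf 1_G$. Averaged over $j$, each coordinate of any forecast has mean absolute error at least $T_\mu(I_0)/5\ge T_\mu(\log N/n)/20$. Each quantile loss is at least $c$ times the absolute error. The harder of the two constructions gives the stated bound. ∎

*Proof of Proposition 4.3.* Put $\gamma=1/(4n)$, $y\equiv1$ and $\eta=0$. For $j=1,2$, let $P_j$ give $x=j$ with probability $\gamma$, and $x=0$ otherwise. Set $\theta_j(j)=2b/\gamma$, and $\theta_j=1$ elsewhere. Under $P_j$, the predictor $\theta_{3-j}$ has zero risk.

With probability $(1-\gamma)^n\ge3/4$, the sample contains only $x=0$. On this sample, let $W$ be the total weight given to $\theta_1$ and $\theta_2$. Its law does not depend on $j$. The risk averaged over $j$ is at least
$$(1-\gamma)(1-W)+bW-\gamma.$$
This is always at least $1/2$, and it is at least $3b/4$ when $W=1$. Multiplying by $3/4$ proves part 1.

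For part 2, let predictions lie in the simplex on $\{0,1,2\}$, with $L(a,y)=\langle a,y\rangle$ and no features. The anchor is vertex $0$, and the two predictors are the other vertices. Under $P_j$, let $y_0=1$ and $y_{3-j}=0$. Let $y_j$ equal $2/\gamma$ with probability $\gamma$, and $0$ otherwise.

With probability at least $3/4$, no large value is observed. On that event, the risk averaged over $j$ is $(1-W)+W=1$, while the oracle risk is zero. ∎

### A.5 Proofs of the Upper Bounds for Quantile Forecasts

*Proof of Lemma 6.2.*

**Step 1: clipping.** Clipping both $y$ and the coordinates of $Q$ to $[-t,t]$ does not increase $L(Q,y)$. Restoring $y$ increases $L(a,y)$ by at most $(|y|-t)_+$. We may therefore assume that all these values lie in $[-t,t]$.

**Step 2: shrinking one coordinate.** Let $b=\max_i|Q_i|$. Move one coordinate attaining this maximum toward zero by $\delta=b^2/(2qt)\le b/2$. Then sort the coordinates increasingly to obtain $Q^*$. Sorting does not increase the loss, by the rearrangement inequality applied to $qL(a,y)=\sum_i[(a_i-y)_++\tau_i(y-a_i)]$.

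If $|y|\le b/2$, the move lowers the loss by at least $c\delta/q$. Otherwise, it raises the loss by at most $\delta/q$, and $b<2|y|$. With $e=cb^2/(2q^2t)$, both cases give
$$V:=L(Q^*,y)+e\le L(Q,y)+\frac{4y^2}{q^2t}.\tag{7}$$
We have $0\le V\le3t$, $e\le t/2$ and $\beta\le1/(3t)$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,
$$-\frac1\beta\log\mathbb E\exp(-\beta V)\ge\mathbb EV-\beta\operatorname{Var}V\ge\mathbb EL(Q^*,y)-2\beta\operatorname{Var}L(Q^*,y)+\tfrac23\mathbb Ee.\tag{8}$$

**Step 3: curvature across levels.** Let $\nu(u)=\#\{i:Q_i^*\le u\}$. Because $Q^*$ is sorted,
$$L(Q^*,y)=\int_{-t}^t\lambda_u(\nu(u))\,du,\qquad
\lambda_u(j)=\frac1q\begin{cases}\sum_{i\le j}\tau_i,&u<y,\\ \sum_{i>j}(1-\tau_i),&u\ge y.\end{cases}$$
Extend $\lambda_u$ linearly between integers. It is $1/q$-Lipschitz, and its slope increases by at least $c/q^2$ at each interior integer.

Put $\bar\nu=\mathbb E\nu$. For each $u$, choose an interval $[j,j+1]\subset[0,q]$ with integer endpoints that contains $\bar\nu(u)$. Let $d(u)$ be the distance from $\nu(u)$ to this interval. At $\nu(u)$, the function $\lambda_u$ exceeds the affine extension of its piece on $[j,j+1]$ by at least $c\,d(u)^2/(2q^2)$. Hence
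$$\mathbb EL(Q^*,y)\ge\int_{-t}^t\lambda_u(\bar\nu(u))\,du+\frac c{2q^2}\,\mathbb E\int_{-t}^td^2.\tag{9}$$

**Step 4: the variance.** Let primes denote an independent copy. We have $|\nu-\nu'|\le d+d'+1$, and $\nu(u)=\nu'(u)$ when $|u|>b\vee b'$. By Cauchy–Schwarz,
$$\operatorname{Var}L(Q^*,y)\le\frac1{2q^2}\mathbb E\Big(\int_{-t}^t(d+d')+2(b\vee b')\Big)^2\le\frac8{q^2}\Big(t\,\mathbb E\int_{-t}^td^2+\mathbb Eb^2\Big).$$
Since $\beta=c/(48t)$, this gives
$$2\beta\operatorname{Var}L(Q^*,y)\le\frac c{3q^2}\,\mathbb E\int_{-t}^td^2+\tfrac23\mathbb Ee.$$
Together with (8) and (9), we obtain
$$-\frac1\beta\log\mathbb E\exp(-\beta V)\ge\int_{-t}^t\lambda_u(\bar\nu(u))\,du.\tag{10}$$

**Step 5: the forecast.** Let $U$ be uniform on $(0,1)$. The function $u\mapsto\lfloor\bar\nu(u)+U\rfloor$ is the counting function of a sorted vector $a_U\in[-t,t]^q$. Since $\lambda_u$ is linear between integers, $\mathbb E_UL(a_U,y)$ equals the right side of (10). The vector $a=\mathbb E_Ua_U$ does not depend on $y$. Convexity of $L$, (10) and (7) prove the lemma. ∎

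*Proof of the upper bound in Theorem 6.1.* Condition on $D_0$, suppose that $t>0$, and let $X_{n+1}$ be a fresh observation. The exponential weights telescope, so for every $\alpha$,
$$\sum_{i=0}^n-\frac1\beta\log\sum_{\alpha'}\pi_i(\alpha')\exp\big(-\beta f_{\alpha'}(X_{i+1})\big)\le\sum_{i=1}^{n+1}f_\alpha(X_i)+\frac{\log N}\beta.$$
Each $\pi_i$ is independent of $X_{i+1}$. By Lemma 6.2 and convexity, the conditional expected excess risk is at most
$$\frac{48}c\,tI+P(\Lambda-t)_++\frac{4P(\Lambda\wedge t)^2}{q^2t}.$$

Write $\hat s=s_I(\hat\mu)$ and $\hat t=t_I(\hat\mu)$. Since $t=\max\{\hat s,\hat t/q\}$ and $(\Lambda\wedge t)^2/(qt)\le\omega_{qt}(\Lambda)\le\omega_{\hat t}(\Lambda)$, this is at most
$$\frac{48}c\Big(\hat sI+\frac{\hat tI}q\Big)+P(\Lambda-\hat s)_++\frac4qP\omega_{\hat t}(\Lambda).\tag{11}$$
Bound (11) also holds when $t=0$, because the loss is then at most $\Lambda$.

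Lemma 5.3 controls the terms containing $\hat t$. For the others, $T_\mu$ is an infimum of affine functions of $\mu$, so $\mathbb E[\hat sI]\le\mathbb ET_{\hat\mu}(I)\le T_\mu(I)$. In the notation of Appendix A.3, $s_{I'}(\tilde\mu)\le\hat s$. Exchangeability therefore gives
$$\mathbb E(\Lambda-\hat s)_+\le\mathbb ET_{\tilde\mu}(I')\le T_\mu(2I)\le2T_\mu(I).$$
The expectation of (11) is thus at most $(48/c+6)\big(T_\mu(I)+K_\mu(I)/q\big)$. Since $c\le1/2$, the constant is at most $51/c$. ∎
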